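# Sharp Conditions for Unique Equilibria in Prediction Games with Linear Data Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adversary applies a linear transformation to all instances at application time, learning becomes a game whose equilibrium is a reliable guide only if it is unique. The known guarantee requires both players' losses to have the same curvature, and the product of the regularization parameters to exceed a supremum over all pairs of actions. We remove the curvature requirement. For unrestricted or sufficiently large action sets we also eliminate the supremum, and we admit non-differentiable losses for the learner. The leading term of the new bound is exact, and its other terms are necessary up to constant factors. For opposed logistic losses, the equilibrium is unique in every dimension once the product exceeds $\frac{17}{432}\|\frac1n\sum_i y_ix_i\|^2$, and no smaller constant suffices.

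## 1 Introduction

Spam filters and malware detectors face opponents who adapt to them. A sender who expects certain words to be flagged will replace them, so the data at application time no longer follow the training distribution. *Prediction games* describe this conflict: a learner selects a model, and a data generator selects a manipulation of the data.

Minimax methods [11,6] treat the case in which the two objectives are exact opposites. With individual cost functions, one obtains a Stackelberg competition if the learner moves first [3], and a static game if both act at once [2,1]. In a static game, a Nash equilibrium is most useful when it is unique, because players who aim at different equilibria have no guarantee on their costs.

Großhans and Scheffer [8] have introduced the game in which the data generator maps every instance $x$ to $x+Ax$. Their main theorem guarantees a unique equilibrium under two conditions. The losses must have identical second derivatives, and the product $\rho_f\rho_g$ of the regularization parameters must exceed the largest squared norm of the players' average loss gradient. To our knowledge, this is still the strongest uniqueness result for the model.

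Its proof verifies Rosen's monotonicity condition [12]. The same approach underlies uniqueness results for instance-wise perturbations [1], randomized players [13], multiple learners [14], and Bayesian games [9]. Monotonicity has to hold at all pairs of actions, including those that neither player would ever choose.

We instead count equilibria by their fixed-point index, following Dierker [5] and Kolstad and Mathiesen [10]. This requires information about equilibrium points only. Our contribution consists of the estimates that determine their index up to the exact threshold. We obtain three results.

- **General losses (Theorem 2).** For unrestricted or large action sets, we bound the required regularization without assuming equal curvature. The result covers, for instance, a support vector machine that plays against a logistic adversary. For opposed losses of equal curvature, $\rho_f\rho_g>\|\mu\|^2/12$ suffices, where $\mu$ is the constant difference of the two loss gradients. The constant $1/12$ is optimal.
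- **Logistic losses (Theorem 3).** Here the optimal constant is smaller, and we determine it. In the unrestricted game, the resulting bound can be smaller than any bound obtainable from Rosen's condition by an arbitrarily large factor.
- **Arbitrary compact convex action sets (Theorem 4).** We remove the curvature condition in this setting as well. The theorem of [8] is a special case.

Section 2 defines the game. Section 3 proves existence and uniqueness of equilibrium points. Section 4 constructs games with several equilibrium points, which show that the conditions are tight. Section 5 concludes.

## 2 Problem Setting and Data Transformation Model

We use the model of [8]. A sample consists of instances $x_1,\dots,x_n\in\mathbb R^m$ with labels $y_1,\dots,y_n$. The *learner* picks $w\in\mathcal W\subseteq\mathbb R^m$, and the *data generator* picks $A\in\mathcal A\subseteq\mathbb R^{m\times m}$. Instance $x$ then receives the score $w^\mathsf T(x+Ax)=u^\mathsf Tx$, where

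$$u=(I+A)^\mathsf Tw .$$

Real-valued loss functions $\ell_f$ and $\ell_g$ define the empirical losses

$$L_f(u)=\frac1n\sum_{i=1}^n\ell_f(u^\mathsf Tx_i,y_i),\qquad L_g(u)=\frac1n\sum_{i=1}^n\ell_g(u^\mathsf Tx_i,y_i).$$

For $\rho_f,\rho_g>0$, the costs of learner and data generator are

$$\hat\theta_f(w,A)=L_f(u)+\frac{\rho_f}2\|w\|^2,\qquad \hat\theta_g(w,A)=L_g(u)+\frac{\rho_g}2\|A\|_F^2 .\tag{1}$$

The learner's regularizer is printed in [8] without the factor $\frac12$. We include it because the pseudo-Jacobian and the bound of that paper correspond to Equation 1. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The game is *unrestricted* if $\mathcal W=\mathbb R^m$ and $\mathcal A=\mathbb R^{m\times m}$.

## 3 Analysis of Equilibrium Points

A pair $(w,A)$ is an *equilibrium point* if each action minimizes its player's costs given the other action. Theorem 2 of [8] assumes non-empty compact convex action sets and convex losses with $\ell_f''=\ell_g''$. It states that there is exactly one equilibrium point if

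$$\rho_f\rho_g>H^2,\qquad H=\max_{(w,A)\in\mathcal W\times\mathcal A}\big\|\tfrac12\big(\nabla L_f(u)+\nabla L_g(u)\big)\big\| .\tag{2}$$

We first settle existence, and then improve on this result.

### 3.1 Existence of Equilibrium Points

**Assumption 1.** *The losses and action sets have the following properties.*

1. *Both losses are convex in their first argument, and $\ell_g$ is differentiable in it.*
2. *Either $\mathcal W$ and $\mathcal A$ are non-empty, compact and convex, or the game is unrestricted and $\Gamma:=L_f(0)-\inf L_f$ is finite.*

**Theorem 1.** *A game that satisfies Assumption 1 has an equilibrium point.*

*Proof.* The argument is standard, and the compact case appears in [8]. Each cost function is jointly continuous and strongly convex in its player's action, with a fixed modulus. Best responses are therefore unique and continuous. Let $F(w)$ be the learner's best response to the data generator's best response to $w$. The fixed points of $F$ correspond bijectively to the equilibrium points.

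In the compact case, $F$ maps $\mathcal W$ into itself. In the unrestricted case, comparison with $w=0$ shows that every best response of the learner has norm at most $r_f=\sqrt{2\Gamma/\rho_f}$. Brouwer's theorem applies in both cases. ∎

By strong convexity, the data generator's unrestricted best response to $w$ has Frobenius norm at most $\|w\|\|\nabla L_g(w)\|/\rho_g$. Let $r_g$ be the maximum of this bound over $\|w\|\le r_f$. We call the action sets *large* if they contain the balls around the origin of radius $r_f$ and $r_g$, respectively. Large action sets contain all relevant best responses, so they yield the same equilibrium points as the unrestricted game. Theorems 2 and 3 therefore hold for them as well.

By convexity, $(w,A)$ is an equilibrium point of the unrestricted game if and only if

$$\rho_fw=(I+A)v,\qquad \rho_gA=-wg^\mathsf T\tag{3}$$

for $g=\nabla L_g(u)$ and some $v\in-\partial L_f(u)$. Thus $A$ has rank at most one. A similar form of the best response is known for instance-wise perturbations [3,7].

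### 3.2 Uniqueness of Equilibrium Points

We prepare the main theorem with two lemmas. Lemma 1 is a matrix inequality. Lemma 2 reduces uniqueness to a condition on these matrices at the equilibrium points.

Let $e$ be a unit vector, let $k$ satisfy $e^\mathsf Tk>0$, and let $t\ge0$. Define

$$\lambda=\frac1{e^\mathsf Tk},\qquad\tau=e-\lambda k,\qquad N=1+\frac{\|\tau\|^2}4,\qquad \xi=2+(2t-1)\lambda-\frac{\|\tau\|^2}4 .\tag{4}$$

Note that $\tau$ is orthogonal to $e$. With $P=I-ee^\mathsf T$, define

$$J=P+(2k-e)k^\mathsf T,\qquad K=I+(2k-e)e^\mathsf T,\qquad S=J+tK .\tag{5}$$

**Lemma 1.** *Suppose that $\frac23\|k\|^2\le e^\mathsf Tk$. Then $\|K\|\le3$, and the following statements hold for every $\zeta\ne0$.*

1. *If $\gamma\ge0$ and $\xi+\gamma>0$, then $\zeta^\mathsf TS\zeta+\gamma(k^\mathsf T\zeta)^2>0$.*
2. *If $0<\epsilon\le1$ and $\xi\ge\epsilon N$, then $\epsilon\|S\zeta\|\|K^\mathsf T\zeta\|\le12\,\zeta^\mathsf TS\zeta$.*

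*Proof.* Write $p=k^\mathsf T\zeta$, $q=e^\mathsf T\zeta$, $b=P\zeta$ and $Q=\zeta^\mathsf TS\zeta$. From $e=\lambda k+\tau$ we obtain $q=\lambda p+\tau^\mathsf Tb$ and $k^\mathsf Tb=-\tau^\mathsf Tb/\lambda$. In particular, $(p,b)\neq0$. Moreover,

$$J\zeta=b+p(2k-e),\qquad K\zeta=b+2qk,\qquad h:=\|K^\mathsf T\zeta\|=\sqrt{\|b\|^2+4p^2}.$$

The hypothesis gives $\|k\|\le\frac32$ and $\|2k-e\|^2\le1+\frac43\|k\|^2\le4$. Hence $\|K\|\le3$ and $\|J\zeta\|\le\sqrt2\,h$. It also gives

$$4\zeta^\mathsf TK\zeta-\|K\zeta\|^2=3\|b\|^2+4q\,k^\mathsf Tb+q^2\big(8e^\mathsf Tk-4\|k\|^2\big)\ge3\big\|b+\tfrac23qk\big\|^2\ge0 .$$

Since this holds for all $\zeta$, we have $\|K-2I\|\le2$. Transposition preserves the spectral norm, so $h^2\le4\zeta^\mathsf TK\zeta$ as well. Consequently,

$$\|K\zeta\|\,h\le4\,\zeta^\mathsf TK\zeta .\tag{6}$$

Expansion yields $\zeta^\mathsf TK\zeta=\|b\|^2+2pq$ and $Q=(1+t)\|b\|^2+2p^2+(2t-1)pq$. We can therefore write $Q$ in two ways:

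$$Q=2p^2+\tfrac32\|b\|^2+(t-\tfrac12)\,\zeta^\mathsf TK\zeta,\tag{7}$$

$$Q=\xi p^2+(1-t)\big\|b-\tfrac p2\tau\big\|^2+t\Big(\big\|b+\tfrac p2\tau\big\|^2+\|b\|^2\Big).\tag{8}$$

First, let $t\ge1$. Equation 7 gives $Q\ge\frac12h^2+\frac t2\zeta^\mathsf TK\zeta>0$. By Equation 6, $\|S\zeta\|h\le\sqrt2h^2+4t\,\zeta^\mathsf TK\zeta\le8Q$. This proves both statements.

Now let $t<1$. The first statement follows from Equation 8. Under the hypothesis of the second, Equation 8 gives $Q\ge\epsilon\,[(1-t)Q_0+tQ_1]$, where

$$Q_0=Np^2+\big\|b-\tfrac p2\tau\big\|^2=p^2+\tfrac12\|b\|^2+\tfrac12\|b-p\tau\|^2,$$

$$Q_1=Np^2+\big\|b+\tfrac p2\tau\big\|^2+\|b\|^2=p^2+\tfrac32\|b\|^2+\tfrac12\|b+p\tau\|^2 .$$

Both forms are at least $h^2/4$. In particular, $\|J\zeta\|h\le4\sqrt2\,Q_0\le 12Q_0$. Using $qk=p(e-\tau)+(\tau^\mathsf Tb)k$, we find

$$(J+K)\zeta=p(2k+e)-2(b+p\tau)+\big[4b+2(\tau^\mathsf Tb)k\big].$$

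The bracket has squared norm $16\|b\|^2-(\tau^\mathsf Tb)^2(16/\lambda-4\|k\|^2)\le16\|b\|^2$, and $\|2k+e\|\le4$. By the Cauchy–Schwarz inequality,

$$\|(J+K)\zeta\|\le4|p|+2\|b+p\tau\|+4\|b\|\le\sqrt{\big(16+8+\tfrac{32}3\big)Q_1}\le6\sqrt{Q_1}.$$

Thus $\|(J+K)\zeta\|h\le12Q_1$. Since $S=(1-t)J+t(J+K)$, the second statement follows from the triangle inequality. ∎

We now attach these matrices to an equilibrium point of the unrestricted game. If $0$ minimizes $L_f$, then the learner's best response is always $0$, and $(0,0)$ is the only equilibrium point. We exclude this trivial case from here until the end of Section 3.3. Every equilibrium point then has $w\neq0$, because $w=0$ would force $A=0$ and $v=0$ in Equation 3.

Dividing each player's costs by that player's regularization parameter preserves all equilibrium points. In this *normalized* game, $\rho_f=\rho_g=1$, and Equation 3 gives

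$$u=w-\|w\|^2g,\qquad v=(1+g^\mathsf Tv)\,w .\tag{9}$$

Put $\lambda=1+g^\mathsf Tv$, $r=\|w\|$, $e=w/r$ and $k=u/r=e-rg$. From $v=\lambda w$ we get $\lambda(1-w^\mathsf Tg)=1$, that is, $\lambda\,e^\mathsf Tk=1$. Hence

$$v=\frac{w}{1-w^\mathsf Tg},\qquad r^2=u^\mathsf Tv\le L_f(0)-L_f(u)\le\Gamma ,\tag{10}$$

where the first inequality is convexity. Given $c\ge0$, we set $t=c\lambda r^2$. If $\lambda>0$, Equations 4 and 5 now apply.

**Lemma 2.** *Consider a normalized unrestricted game under Assumption 1. Let $c\ge0$, let $R=L_g-cL_f$ have a $\delta$-Lipschitz gradient, and suppose that $\lambda>0$ at every equilibrium point. If there is more than one equilibrium point, then at one of them there are vectors $(\zeta,d)\ne(0,0)$ such that $\dot u:=S\zeta-Kd$ satisfies*

$$\zeta^\mathsf T\dot u\le0,\qquad\|d\|\le\delta\Gamma\|\dot u\| .\tag{11}$$

*If $L_f$ is twice differentiable, then in addition $\lambda\zeta=-s\nabla^2L_f(u)\,\dot u$ for some $s\in[0,1]$.*

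*Proof.* We use three properties of the Brouwer degree [4, Chapter 1]. It is invariant under homotopies without zeros on the boundary. It is additive over disjoint open sets that contain all zeros. For an invertible affine map with its zero in the domain, it is the sign of the determinant.

*Step 1: counting.* Fix an equilibrium point with vectors $w,u,v,g$. For $s\in[0,1]$, consider the game with losses

$$L_f^s(u')=sL_f(u')-(1-s)v^\mathsf Tu',\qquad L_g^s(u')=sL_g(u')+(1-s)g^\mathsf Tu' .$$

Let $F_s$ be its composed best response, as in the proof of Theorem 1. By strong convexity, $F_s(w')$ is jointly continuous in $(s,w')$. Equation 3 shows that $F_s(w)=w$ for all $s$. Call $w$ *rigid* if it has a neighborhood in which no $F_s$ has another fixed point.

We have $F_1=F$ and $F_0(w')=v-(g^\mathsf Tv)w'$, so $w'-F_0(w')=\lambda(w'-w)$. Since $\lambda>0$, a rigid point is an isolated zero of $\mathrm{id}-F$ with local degree $+1$. The range of $F$ is bounded, so $\mathrm{id}-F$ has degree $1$ on a large ball and its zero set is compact. If all equilibrium points were rigid, there would be finitely many, and by additivity exactly one. Hence some equilibrium point is not rigid.

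*Step 2: passing to the limit.* At this point, choose $s_j\to s$ and fixed points $w_j\ne w$ of $F_{s_j}$ with $w_j\to w$. Let $u_j,v_j,g_j$ be the associated vectors. Best responses and $\nabla L_g$ are continuous, so $u_j\to u$ and $g_j\to g$. By Equation 9 and the first identity of Equation 10, $(u_j,v_j)$ is a fixed smooth function of $(w_j,g_j)$ near $(w,g)$.

Divide the differences $w_j-w$, $g_j-g$, $u_j-u$ and $v_j-v$ by $\|(w_j-w,g_j-g)\|$. Along a subsequence, the quotients converge to limits $\dot w,\dot g,\dot u,\dot v$ with $(\dot w,\dot g)\neq0$. These limits satisfy the linearization of Equation 9.

Write $v_j=s_jv_j'+(1-s_j)v$ with $v_j'\in-\partial L_f(u_j)$. Monotonicity of the subdifferential gives $(u_j-u)^\mathsf T(v_j-v)\le0$. If $c>0$, then $L_f=(L_g-R)/c$ is differentiable. For every $c\ge0$ we therefore have

$$(g_j-g)+c(v_j-v)=s_j\big(\nabla R(u_j)-\nabla R(u)\big).$$

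In the limit, $\dot u^\mathsf T\dot v\le0$ and $\|\dot g+c\dot v\|\le\delta\|\dot u\|$. If $L_f$ is twice differentiable, then also $\dot v=-s\nabla^2L_f(u)\dot u$.

*Step 3: changing variables.* Set $\zeta=\dot v/\lambda$ and $d=r^2(\dot g+c\dot v)$, so that $r^2\dot g=d-t\zeta$. Equation 11 follows from Step 2 and $r^2\le\Gamma$.

Linearizing the second identity of Equation 9 gives $\dot v=\lambda\dot w+(\dot g^\mathsf Tv+g^\mathsf T\dot v)w$. With $v=\lambda re$ and $rg=e-k$, this becomes

$$\dot w=P\zeta+\big(k^\mathsf T\zeta-r^2e^\mathsf T\dot g\big)e .$$

Thus $(\zeta,d)=0$ would imply $(\dot w,\dot g)=0$. Linearizing the first identity gives

$$\dot u=\dot w-2(e^\mathsf T\dot w)(e-k)-r^2\dot g=J\zeta-K(r^2\dot g)=S\zeta-Kd .\qquad∎$$

To state our condition, fix $f_0\in\partial L_f(0)$ and let $g_0=\nabla L_g(0)$. Define

$$\mu=g_0-cf_0,\qquad \Phi=\max_{0\le a\le\|f_0\|}\big(\|\mu\|a-3ca^2\big),\qquad\nu=\tfrac12\big(\|f_0\|\|g_0\|+f_0^\mathsf Tg_0\big).$$

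**Assumption 2.** *The game is unrestricted, and there are $c,\delta\ge0$ with the following properties.*

1. *The function $R=L_g-cL_f$ has a $\delta$-Lipschitz gradient.*
2. *The regularization parameters obey*
$$\rho_f\rho_g>\Phi+3\nu+18\,\delta\Gamma .\tag{12}$$

**Theorem 2.** *If Assumptions 1 and 2 hold, then the equilibrium point exists and is unique.*

The first two terms of Equation 12 depend only on the gradients at the zero model. We always have $\Phi\le\|\mu\|\|f_0\|$, and $\Phi\le\|\mu\|^2/(12c)$ for $c>0$. The term $\nu$ measures the players' common interest, and we call the losses *opposed* if $\nu=0$. This holds on every sample if $\ell_f$ is a non-increasing and $\ell_g$ a non-decreasing function of the margin $yz$, with $f_0$ chosen as a multiple of $\sum_i y_ix_i$. The term $\delta\Gamma$ accounts for unequal curvature.

Losses of equal curvature allow $c=1$ and $\delta=0$. If they are opposed, then $\rho_f\rho_g>\|\mu\|^2/12$ suffices. In comparison, $H$ is the maximum of $\|\nabla L_f+\mu/2\|$, and $\inf\|\nabla L_f\|=0$ because $L_f$ is bounded below. As the action sets exhaust the space, the bound in Equation 2 therefore tends to at least $\|\mu\|^2/4$, and possibly to infinity.

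The choice $c=0$ requires no smoothness of the learner's loss. For example, let $\ell_f=\max(0,1-yz)$ and $\ell_g=\log(1+e^{yz})$ with $y=\pm1$. Then $\Gamma\le1$, and the equilibrium point is unique whenever

$$\rho_f\rho_g>\frac12\Big\|\frac1n\sum_iy_ix_i\Big\|^2+\frac92\Big\|\frac1n\sum_ix_ix_i^\mathsf T\Big\| .$$

*Proof.* Existence is Theorem 1. Normalization replaces $c$ by $c\rho_f/\rho_g$, and it divides each of $\Phi$, $\nu$ and $\sigma:=\delta\Gamma$ by $\rho_f\rho_g$. We may thus assume $\rho_f=\rho_g=1$ and $\Phi+3\nu+18\sigma<1$. Consider any equilibrium point. Monotonicity of subgradients gives

$$0<r^2=u^\mathsf Tv\le-u^\mathsf Tf_0,\qquad u^\mathsf Tg\ge u^\mathsf Tg_0 .\tag{13}$$

*Step 1: the hypothesis of Lemma 1 holds.* If $u^\mathsf Tg<0$, then Equation 13 yields

$$-r^2u^\mathsf Tg\le(u^\mathsf Tf_0)(u^\mathsf Tg_0)\le\nu\|u\|^2=\nu r^2\|k\|^2 .$$

The second inequality holds because no eigenvalue of $\frac12(f_0g_0^\mathsf T+g_0f_0^\mathsf T)$ exceeds $\nu$. So $-u^\mathsf Tg\le\nu\|k\|^2$, and this is trivial if $u^\mathsf Tg\ge0$. Since $u^\mathsf Tg=e^\mathsf Tk-\|k\|^2$ and $\nu<\frac13$, we obtain $\frac23\|k\|^2\le e^\mathsf Tk$. Together with $\lambda e^\mathsf Tk=1$, this shows that $\lambda>0$.

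*Step 2: a lower bound on $\xi$.* Put $V=\lambda r=\|v\|$ and $\kappa=cV^2=\lambda t$. From $\nabla R(u)=g+cv$ we get

$$V\nabla R(u)=(\lambda+\kappa-1)e+\tau .\tag{14}$$

Taking the inner product with $e+\tau/2$ and comparing with Equation 4 gives

$$\omega:=V\nabla R(u)^\mathsf T\big(e+\tfrac\tau2\big)=\lambda+\kappa-1+\tfrac12\|\tau\|^2,\qquad\xi=N+3\kappa-\omega .\tag{15}$$

We have $\|e+\tau/2\|^2=N$. Since $\mu=\nabla R(0)$, we also have $V\|\nabla R(u)-\mu\|\le\delta V\|u\|=\delta r^2\|e-\tau\|\le2\sigma\sqrt N$. Hence

$$\omega\le V\mu^\mathsf T\big(e+\tfrac\tau2\big)+2\sigma N .\tag{16}$$

We claim that

$$V\mu^\mathsf T\big(e+\tfrac\tau2\big)-3cV^2\le(\Phi+2\nu)N .\tag{17}$$

This is clear unless $\mu^\mathsf T(e+\tau/2)>0$. In that case, let $\hat\mu=\mu/\|\mu\|$ and $\hat v=-f_0/\|f_0\|$, and put

$$\alpha_1=\hat v^\mathsf T(e-\tau),\qquad\alpha_2=\hat\mu^\mathsf T\big(e+\tfrac\tau2\big)>0,\qquad Z=\max(\alpha_1,\alpha_2).$$

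Multiplying the first part of Equation 13 by $\lambda/r$ gives $V\le\|f_0\|\alpha_1$. So $a=V/Z$ lies in $[0,\|f_0\|]$, and the left-hand side of Equation 17 is

$$\alpha_2Z\|\mu\|a-3cZ^2a^2\le\alpha_2Z\big(\|\mu\|a-3ca^2\big)\le\alpha_2Z\,\Phi .$$

To bound $\alpha_2Z$, note first that $\alpha_2^2\le N$. Next,

$$\alpha_1+\alpha_2=\big(e-\tfrac\tau4\big)^\mathsf T(\hat\mu+\hat v)+\tfrac34\tau^\mathsf T(\hat\mu-\hat v).$$

The Cauchy–Schwarz inequality therefore gives

$$4\alpha_1\alpha_2\le(\alpha_1+\alpha_2)^2\le\Big(1+\tfrac{\|\tau\|^2}{16}+\tfrac{3\|\tau\|^2}{16}\Big)\big(\|\hat\mu+\hat v\|^2+3\|\hat\mu-\hat v\|^2\big)=4N(2-\hat\mu^\mathsf T\hat v).$$

Thus $\alpha_2Z\le N(2-\hat\mu^\mathsf T\hat v)$. Finally, $\Phi\le\|\mu\|\|f_0\|$ and $\|\mu\|\le\|g_0\|+c\|f_0\|$ imply

$$\Phi\,(1-\hat\mu^\mathsf T\hat v)\le\|\mu\|\|f_0\|+\mu^\mathsf Tf_0\le\|g_0\|\|f_0\|+g_0^\mathsf Tf_0=2\nu .$$

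This proves Equation 17. Equations 15 to 17 together yield

$$\xi\ge\epsilon N,\qquad\text{where}\quad\epsilon:=1-\Phi-2\nu-2\sigma\in(16\sigma,1].$$

*Step 3: uniqueness.* Suppose that there are several equilibrium points, and take $(\zeta,d)$ from Lemma 2. Then $\|d\|\le\sigma(\|S\zeta\|+3\|d\|)$. Since $\sigma<\frac1{18}$, it follows that $\|d\|\le\frac65\sigma\|S\zeta\|$. In particular, $\zeta\neq0$. By both parts of Lemma 1,

$$\zeta^\mathsf T\dot u\ge\zeta^\mathsf TS\zeta-\|d\|\|K^\mathsf T\zeta\|\ge\Big(1-\frac{72\sigma}{5\epsilon}\Big)\zeta^\mathsf TS\zeta>0 .$$

This contradicts Equation 11. ∎

### 3.3 Uniqueness for Logistic Losses

The experiments in [8] use logistic losses. Their curvature cannot concentrate far from the origin, and this lowers the threshold further. For $0<\beta\le1$, let

$$\pi_\beta(a)=a-\Big(3+\frac2\beta\Big)a^2+\frac4\beta a^3,\qquad C_\beta=\max_{0\le a\le\beta}\pi_\beta(a).$$

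**Assumption 3.** *The game is unrestricted and has the following properties.*

1. *For every $y$, both $\ell_f(z,y)-\psi(z)$ and $\ell_g(z,y)-\psi(z)$ are affine in $z$. Here $\psi$ is twice continuously differentiable with $\psi'(0)=0$, $\psi''>0$ and $z^2\psi''(z)\le z\psi'(z)$.*
2. *With $\mu=g_0-f_0$, we have $f_0=-\beta\mu$ for some $\beta\in(0,1]$.*
3. *The regularization parameters obey $\rho_f\rho_g>C_\beta\|\mu\|^2$.*

**Theorem 3.** *If Assumptions 1 and 3 hold, then the equilibrium point exists and is unique.*

The first condition holds for squared losses. It also holds for logistic losses with $\psi(z)=\log(2\cosh(z/2))$, because $\psi''$ decreases in $|z|$. Let $y=\pm1$ and $\ell_f=\log(1+e^{-yz})=\psi(z)-yz/2$. There are two natural opponents.

**(a)** A data generator who wants every instance to be misclassified has $\ell_g=\log(1+e^{yz})$. On every sample, $\mu=\frac1n\sum_iy_ix_i$ and $\beta=\frac12$. The maximum of $\pi_{1/2}$ is attained at $a=\frac1{12}$, and

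$$C_{1/2}=\frac{17}{432}\approx0.0394 .$$

**(b)** A data generator who wants every instance to be classified as negative has $\ell_g=\log(1+e^z)$. On every sample with $\sum_ix_i=0$, we have $\mu=\frac1{2n}\sum_iy_ix_i$ and $\beta=1$. The maximum of $\pi_1$ is attained at $a=(5-\sqrt{13})/12$, and

$$C_1=\frac{13\sqrt{13}-35}{216}\approx0.0550 .$$

Samples that are not centered are covered by Theorem 2.

*Proof.* We normalize the game and take $c=\rho_f/\rho_g$. In the normalized quantities, $\delta=\nu=0$, $\nabla R\equiv\mu$, $cf_0=-\beta\mu$ and $C_\beta\|\mu\|^2<c$. Step 1 of the preceding proof only uses $\nu<\frac13$. It therefore applies, and so do Equations 14 and 15.

Suppose that there are several equilibrium points. At one of them, Lemma 2 provides $d=0$ and $\zeta\neq0$ with $\dot u=S\zeta$ and $\lambda\zeta=-s\Lambda\dot u$, where $\Lambda=\nabla^2L_f(u)$.

*Step 1: using the curvature bound.* The vector $v$ is a linear combination of the instances, and $u^\mathsf Tv>0$. So some score $u^\mathsf Tx_i$ is non-zero, and Assumption 3(1) gives

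$$0<u^\mathsf T\Lambda u\le u^\mathsf T(\nabla L_f(u)-f_0)=\frac\beta c\,u^\mathsf T\mu-r^2 .$$

By Equation 14, $\lambda^2u^\mathsf T\mu=(e-\tau)^\mathsf T(V\mu)=\lambda+\kappa-1-\|\tau\|^2$. Hence

$$0<c\lambda^2\,u^\mathsf T\Lambda u\le E:=\beta\big(\lambda+\kappa-1-\|\tau\|^2\big)-\kappa\le\beta\lambda .\tag{18}$$

The Cauchy–Schwarz inequality for the form $\Lambda$, together with $s^2\le s$, yields

$$V^2(k^\mathsf T\zeta)^2=s^2(u^\mathsf T\Lambda\dot u)^2\le(u^\mathsf T\Lambda u)\,(s\,\dot u^\mathsf T\Lambda\dot u)\le\frac E{c\lambda^2}\big(-\lambda\,\zeta^\mathsf TS\zeta\big).$$

With $\gamma=\kappa\lambda/E>0$, this reads

$$\zeta^\mathsf TS\zeta+\gamma(k^\mathsf T\zeta)^2\le0 .\tag{19}$$

*Step 2: $\xi+\gamma$ is positive.* Equations 15 and 18 give

$$\beta\omega-\kappa=E+\tfrac32\beta\|\tau\|^2>0,\qquad N+\omega-\kappa=\lambda+\tfrac34\|\tau\|^2 .$$

Since $E\le\beta\lambda$, it follows that $(N+\omega-\kappa)/(\beta\omega-\kappa)\le\lambda/E$. Therefore

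$$\begin{aligned}(\xi+\gamma)(\beta\omega-\kappa)&\ge(N+3\kappa-\omega)(\beta\omega-\kappa)+\kappa(N+\omega-\kappa)\\&=\beta N\omega-\beta\omega^2+(3\beta+2)\kappa\omega-4\kappa^2\\&=\beta\omega\Big[N-\frac{\omega^2}\kappa\,\pi_\beta\Big(\frac\kappa\omega\Big)\Big].\end{aligned}$$

Here $0<\kappa/\omega<\beta$, so $\pi_\beta(\kappa/\omega)\le C_\beta$. By Equation 15, $\omega^2\le V^2\|\mu\|^2N=\kappa N\|\mu\|^2/c$. The bracket is thus at least $N(1-C_\beta\|\mu\|^2/c)>0$.

Hence $\xi+\gamma>0$, and Equation 19 contradicts the first part of Lemma 1. ∎

### 3.4 Uniqueness for Arbitrary Compact Action Sets

Theorems 2 and 3 do not extend to arbitrary action sets, as Section 4.3 will show. Equal curvature, however, can still be dispensed with.

**Theorem 4.** *Let $\mathcal W$ and $\mathcal A$ be non-empty, compact and convex. Let both losses be convex and differentiable, and let $L_g-L_f$ have a $\delta$-Lipschitz gradient. There is exactly one equilibrium point if*

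$$\sqrt{\rho_f\rho_g}>H+\frac\delta2B,\qquad\text{where}\quad B=\max_{w\in\mathcal W}\|w\|\cdot\max_{A\in\mathcal A}\|I+A\| .$$

For losses of equal curvature we can take $\delta=0$, and the condition is Equation 2.

*Proof.* Existence is Theorem 1. Take two equilibrium points $(w_i,A_i)$, and let $f_i=\nabla L_f(u_i)$ and $g_i=\nabla L_g(u_i)$ for $i=1,2$. Write $\Delta$ for differences and a bar for averages between the two points. With $p=(I+\bar A)^\mathsf T\Delta w$ and $q=\Delta A^\mathsf T\bar w$, we have $\Delta u=p+q$.

The players' cost gradients are $(I+A_i)f_i+\rho_fw_i$ and $w_ig_i^\mathsf T+\rho_gA_i$. Test each optimality condition with the corresponding action of the other equilibrium point, and add the four inequalities. This gives

$$\rho_f\|\Delta w\|^2+\rho_g\|\Delta A\|_F^2+\Delta w^\mathsf T\Delta A(\bar f+\bar g)+p^\mathsf T\Delta f+q^\mathsf T\Delta g\le0 .\tag{20}$$

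For every $\vartheta\in[0,1]$,

$$p^\mathsf T\Delta f+q^\mathsf T\Delta g=\Delta u^\mathsf T\big(\vartheta\Delta f+(1-\vartheta)\Delta g\big)+\big(\vartheta q-(1-\vartheta)p\big)^\mathsf T(\Delta g-\Delta f).$$

The first term on the right is non-negative by convexity. If $(p,q)\ne0$, choose $\vartheta=\|p\|^2/(\|p\|^2+\|q\|^2)$. The absolute value of the second term is then at most

$$\frac{\|p\|\|q\|\|p-q\|}{\|p\|^2+\|q\|^2}\cdot\delta\|p+q\|\le\delta\|p\|\|q\|\le\delta B\|\Delta w\|\|\Delta A\|_F .$$

If $p=q=0$, the term vanishes. Equation 20 now implies

$$\rho_f\|\Delta w\|^2+\rho_g\|\Delta A\|_F^2\le(2H+\delta B)\|\Delta w\|\|\Delta A\|_F .$$

Since $2H+\delta B<2\sqrt{\rho_f\rho_g}$, both differences are zero. ∎

## 4 Games with Multiple Equilibrium Points

We now examine how far the conditions of Section 3 can be relaxed. Write $\rho=\rho_f\rho_g$. For $m=1$, suppose that $a\in-\partial L_f(u)$ and $g=L_g'(u)$ satisfy $\rho+ag\neq0$ and

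$$u=\frac{\rho_g\,\rho\,a}{(\rho+ag)^2}.\tag{21}$$

Then $w=\rho_ga/(\rho+ag)$ and $A=-ag/(\rho+ag)$ satisfy $(1+A)w=u$ and Equation 3. They therefore form an equilibrium point of the unrestricted game.

### 4.1 General Losses

The coefficient of $\Phi$ in Equation 12 is optimal, and neither of the other two coefficients can be lowered below one.

**Proposition 1.** *In each of the following cases, some unrestricted game with $m=n=1$ has the stated parameters, satisfies Assumptions 1 and 2(1), and has several equilibrium points.*

1. *Any $c\ge0$, $\|f_0\|=G>0$ and $\|\mu\|=M\ge cG$, with $\nu=\delta=0$ and $\rho<\Phi$.*
2. *$\Phi=\delta=0$ and any $\nu>\rho$.*
3. *$\Phi=\nu=0$ and any $\delta,\Gamma>0$ with $\delta\Gamma>\rho$.*

In particular, the first case with $c=1$ and $M=2G$ has $\Phi=\|\mu\|^2/12$.

*Proof.* Let $x_1=1$. In the second case, put $c=1$, $M=0$ and $G=\sqrt\nu$. For the first two cases, define $D(a)=\rho+Ma-ca^2$ and $U(a)=\rho_g\rho a/D(a)^2$. Then

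$$U'(a)=\rho_g\rho\,\frac{\rho-Ma+3ca^2}{D(a)^3}.$$

In the first case, $D>0$ on $[0,G]$, and the numerator is negative somewhere in $(0,G)$. In the second case, the numerator is positive and $D<0$ on $(\sqrt\rho,G)$. In both cases, $U$ is positive and strictly decreasing on some interval $[a_1,a_2]\subset(0,G)$.

Extend the inverse of $U$ on this interval to a continuous non-increasing function $a(u)$ on $\mathbb R$, with $a(0)=G$ and $a(u)=0$ for large $u$. Set $L_f(u)=\int_u^\infty a(z)\,\mathrm dz$ and $L_g(u)=cL_f(u)+Mu$. These losses have the stated parameters, and every $u\in U([a_1,a_2])$ solves Equation 21.

In the third case, let $q=\delta\Gamma/\rho>1$, and define $u_0>0$ by $\delta u_0^2=\rho_gq/(1+q)^2$. Take $c=0$, $L_g(u)=\delta u^2/2$ and $L_f(u)=\Gamma\max(0,1-u/u_0)$. Both values $a=q^{\pm1}\rho/(\delta u_0)$ lie in $-\partial L_f(u_0)=[0,\Gamma/u_0]$. Both solve Equation 21 at $u_0$, and they give different values of $A$. ∎

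### 4.2 Logistic Losses

For $0<\eta<1$, consider the centered sample of four pairs $(x,y)$:

$$(1+\eta,+1),\qquad(-1-\eta,-1),\qquad(1-\eta,-1),\qquad(-1+\eta,+1).\tag{22}$$

In both logistic games of Section 3.3, it has $f_0=-\eta/2$ and $\mu=M:=\eta/(2\beta)$.

**Proposition 2.** *Consider logistic game (a) or (b), and let $0<C<C_\beta$. There are $\eta$, $\rho_f$ and $\rho_g$ with $\rho_f\rho_g=C\|\mu\|^2$ such that the unrestricted game on the sample in Equation 22 has at least three equilibrium points.*

*Proof.* Substitute $u=Ms$ and $\alpha=\alpha_M(s):=-L_f'(Ms)/M$. The function $\alpha_M$ is decreasing with $\alpha_M(0)=\beta$, and $L_g'(u)=M(1-\alpha)$. For $\rho=CM^2$ and $0<\alpha\le\beta$, Equation 21 is equivalent to

$$\frac{\rho_g}{M^2}=\chi_M(s):=\frac{s\,(C+\alpha-\alpha^2)^2}{C\alpha}.$$

Since $\psi''(0)=\frac14$, we have $\alpha_M(s)\to\beta-s/4$ as $M\to0$. Let $\chi_0$ be the resulting pointwise limit of $\chi_M$ on $(0,4\beta)$. Writing $s=4(\beta-\alpha)$, we compute

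$$\frac{\mathrm d\log\chi_0}{\mathrm d\alpha}=\frac{2(1-2\alpha)}{C+\alpha-\alpha^2}-\frac1{\beta-\alpha}-\frac1\alpha=\frac{\beta\,(\pi_\beta(\alpha)-C)}{\alpha(\beta-\alpha)(C+\alpha-\alpha^2)} .$$

This is positive for some $\alpha\in(0,\beta)$, so $\chi_0$ decreases in $s$ on some interval. Moreover, $\chi_0(s)\to\infty$ as $s\to4\beta$. Hence there are $0<s_1<s_2<s_3<4\beta$ with $0<\chi_0(s_2)<\chi_0(s_1)<\chi_0(s_3)$.

For small $M$, the same inequalities hold for $\chi_M$, and $\alpha_M>0$ on $[0,s_3]$. Choose $\rho_g/M^2$ strictly between $\chi_M(s_2)$ and $\chi_M(s_1)$, and set $\rho_f=CM^2/\rho_g$. Since $\chi_M(0)=0$, the intermediate value theorem gives a solution in each of $(0,s_1)$, $(s_1,s_2)$ and $(s_2,s_3)$. ∎

### 4.3 Restricted Action Sets

**Proposition 3.** *Embed the sample of Equation 22 into the first coordinate of $\mathbb R^2$. In either logistic game, if $\rho_f\rho_g<(1-\eta)^2/4$, then some compact convex action sets admit several equilibrium points.*

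*Proof.* Fix a large number $w_1$. Let $\mathcal W$ consist of the vectors $(w_1,s)^\mathsf T$ with $|s|\le\sqrt{\rho_g}$. Let $\mathcal A$ consist of the matrices with $A_{21}=-t$, $|t|\le\sqrt{\rho_f}$, and all other entries zero. The losses depend only on $u_1=w_1-st$, so $s=t=0$ is an equilibrium point.

At $(s,t)=(\sqrt{\rho_g},\sqrt{\rho_f})$, the derivatives of the players' costs in their own variables are

$$\sqrt{\rho_f}\,\big(\sqrt\rho-L_f'(u_1)\big)\qquad\text{and}\qquad\sqrt{\rho_g}\,\big(\sqrt\rho-L_g'(u_1)\big).$$

We have $L_g'>L_f'$, and $L_f'(u_1)\to(1-\eta)/2>\sqrt\rho$ as $w_1\to\infty$. Both derivatives are therefore negative for large $w_1$. By convexity, this corner is a second equilibrium point. ∎

Rosen's condition passes to convex subsets of the action sets, for any choice of the players' weights. By Proposition 3, it cannot hold for the unrestricted game on this sample unless $\rho_f\rho_g\ge(1-\eta)^2/4$. In game (a), Theorem 3 needs only $\rho_f\rho_g>17\eta^2/432$. The ratio of these two bounds tends to infinity as $\eta\to0$.

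## 5 Conclusion

Uniqueness in the prediction game with transformation $x+Ax$ does not require losses of equal curvature. For arbitrary compact convex action sets, a difference in curvature adds one term to the bound of Großhans and Scheffer. For unrestricted or large action sets, the supremum over all actions can be replaced by $\Phi+3\nu+18\delta\Gamma$, and the learner's loss need not be differentiable.

For opposed losses of equal curvature, the optimal coefficient of $\|\mu\|^2$ is $1/12$. For the two logistic games, it is $17/432$ and $(13\sqrt{13}-35)/216$. These constants hold in every dimension and are already optimal in dimension one. We have not determined the best coefficients of $\nu$ and $\delta\Gamma$; they lie in $[1,3]$ and $[1,18]$, respectively.
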